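# Evolving Aspirations and Bargaining: Satisficing as an Equilibrium of Two-Player Repeated Games

Claude

*Autonomous unpublished manuscript*

Two patient players repeat a game with compact action sets, continuous payoffs and gains from cooperation. A strategy is *satisficing* if it keeps an action that meets an evolving aspiration, and otherwise searches, with inertia. We ask which long run outcomes survive when such strategies must form a Nash equilibrium against all deviations. The answer is given by a concave function that extends the Nash product to variable threats. In the patient limit, a player who gets more than her minmax payoff must be at a maximum of this function among the outcomes that give her no more. If optimal threats are pure, every strictly individually rational outcome that passes this test for both players is sustained by an approximate equilibrium, and under strictness conditions by an exact one. Suppose each player averages the past with her own discount factor, and Nash's variable-threat solution is a strictly individually rational pure outcome. Then no other outcome survives, except possibly the minmax point. *Journal of Economic Literature* Classification Numbers C72, C73, C78, D83.

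## 1. INTRODUCTION

We study a discounted two-player repeated game in which both players satisfice. As in Karandikar, Mookherjee, Ray and Vega-Redondo [13], a player's *aspiration* is a moving average of her past payoffs. She keeps an action that meets it, and may abandon one that does not.

Those authors observed that, in the Prisoner's Dilemma, such behavior resembles the use of trigger strategies. They left open its precise connection with equilibrium in the repeated game. The question bears on the credibility of the model, since a player who could do much better against a satisficer has reason to stop being one.

We give the connection for general two-player games. Strategies are required to display *inertia* and a little *search*, and may otherwise depend on the game and the history in any way. Deviations are unrestricted. The leading case of our results is the following (Theorem 1 and Corollary 1).

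*Suppose that the players are patient, and that each averages the past with her own discount factor. Suppose also that Nash's variable-threat bargaining solution is a strictly individually rational pure outcome. Then in every equilibrium in satisficing strategies, play settles near that solution or near the minmax point. The latter is possible only if each player has an action that pays her minmax payoff whatever the opponent does.*

Evolving aspirations thus replace the folk theorem by a bargaining solution, in a game with no offers, contracts or private information.

The general result covers any ratio of aspiration speed to impatience, as well as nonconvex payoff sets. It rests on an explicit concave function whose maximizer over the convex hull of payoffs is the variable-threat solution. When optimal threats are pure, Theorem 2 supplies a converse, so the strictly individually rational outcomes sustainable in approximate equilibrium are characterized exactly. Theorem 3 returns to the Prisoner's Dilemma and the untrembled rule of [13], with linear switching. Boundary cases aside, this rule sustains cooperation as an exact equilibrium between patient players if and only if cooperation is the symmetric Nash bargaining solution.

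The model is set out in Section 2 and the results in Section 3. Sections 4 and 5 explain the argument and compare it with earlier work. Section 6 records its limits. The proofs occupy Section 7.

## 2. THE MODEL

Player $i\in\{1,2\}$ has a compact metric action set $A_i$ and a continuous payoff function $u_i$ on $A_1\times A_2$. Let $U$ be the set of payoff vectors of pure action pairs, called *outcomes*, and put
$$\mathcal D=\{z\in\mathbb R^2: z\le y\text{ for some }y\in U\}.$$
Normalize both mixed minmax payoffs to $0$. We assume throughout that there are *gains from cooperation*: some outcome is strictly positive.

Past actions are observed. Player $i$ maximizes the expectation of $(1-\delta_i)\sum_t\delta_i^t u_i(a_t)$.

For $k\ge0$, let $w(k)$ be the mixed value of the zero-sum game in which player 1 maximizes $ku_1-u_2$. Optimal strategies in this game are called *threats*. The function $w$ is Lipschitz, and the normalization gives $|w(k)|\le C\min\{k,1\}$ for a constant $C$.

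Two further properties are assumed only where they are named.

* The game is *responsive* if at least one player has no action that pays her exactly $0$ against every action of the opponent. This plays the role of the nondegeneracy condition in [13, footnote 8].
* The game has *pure threats* if, for every $k>0$, the zero-sum game has a saddle point in $A_1\times A_2$.

The Prisoner's Dilemma has both properties. Threats are also pure whenever payoffs are additively separable in the two actions, and when the stage game is the mixed extension of a finite game.

### 2.1. *Satisficing Strategies*

Player $i$ starts with an arbitrary aspiration and updates it by
$$\alpha_{i,t+1}=\lambda_i\alpha_{i,t}+(1-\lambda_i)u_i(a_t),\qquad 0<\lambda_i<1. \tag{1}$$
Her *shortfall* at date $t$ is $d=(\alpha_{i,t}-u_i(a_t))^+$.

Fix $\tilde p\in(0,1)$, $M<\infty$, a nondecreasing function $f:(0,\infty)\to(0,1]$, and probability measures $\nu_i$ with full support on $A_i$. These data define a *class*. A strategy is *satisficing* in this class if the following hold after every history.

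1. *Inertia.* The last action is repeated with probability at least $p(d)=\max\{\tilde p,1-Md\}$. In particular, it is repeated for sure if $d=0$.
2. *Search.* If $d>0$, the next action lies in any given open set $O$ with probability at least $f(d)\nu_i(O)$.

Every untrembled rule of [13] belongs to some class. Their convergence result carries over.

PROPOSITION 1. *If both strategies are satisficing, the action pair is almost surely constant from some date on.*

The payoff vector of this final pair is the *long run outcome*. By (1), aspirations converge to it.

### 2.2. *Equilibrium and Patience*

A strategy pair is a *$\kappa$-equilibrium* if no player can, at any date, raise her conditional expected continuation payoff by more than $\kappa$ on a set of histories of positive probability. Continuation payoffs are measured per period, and the deviation need not be satisficing. For $\kappa=0$ this is Nash equilibrium.

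A *patient sequence with weights* $(b_1,b_2)\in(0,1)^2$ is a sequence of parameters, indexed by $n$, along which all $\delta_i$ and $\lambda_i$ tend to $1$ and
$$\frac{1-\delta_j}{1-\delta_j\lambda_i}\longrightarrow b_i\qquad(j\ne i). \tag{2}$$
A player's weight is large when her aspiration moves slowly relative to her opponent's impatience.

If $\lambda_i=\delta_i$ for both players, then $b_1+b_2=1$, even when the discount factors differ. The ratio in (2) is then the first mover's share in Rubinstein's bargaining game [18].

## 3. MAIN RESULTS

For $b\in(0,1)$ and $k>0$, define
$$J_b(k)=b(1-b)\int_0^k s^{-1-b}w(s)\,ds,\qquad F_b(y,k)=bk^{1-b}y_1+(1-b)k^{-b}y_2-J_b(k).$$
The integral converges absolutely on $(0,\infty)$. The *Nash product with threats* is
$$\Phi_b(y)=\inf_{k>0}F_b(y,k). \tag{3}$$
If $w\equiv0$, as in the Prisoner's Dilemma, then $\Phi_b(y)=y_1^by_2^{1-b}$ for $y\geq0$.

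Nash's *variable-threat solution* [16], with weight $b$ on player 1, is a point $N^b\in\operatorname{conv}U$ such that, for some $k>0$,
$$N^b\text{ maximizes }bky_1+(1-b)y_2\text{ on }\operatorname{conv}U,\qquad kN_1^b-N_2^b=w(k). \tag{4}$$

PROPOSITION 2.

(a) *$\Phi_b$ is concave, nondecreasing and upper semicontinuous. It is finite exactly on $\{y\ge0\}$. If $y\gg0$, $z\le y$ and $z\ne y$, then $\Phi_b(z)<\Phi_b(y)$. Exchanging the players turns $\Phi_b$ into $\Phi_{1-b}$, up to an additive constant.*

(b) *$N^b$ exists and is the unique maximizer of $\Phi_b$ on $\operatorname{conv}\mathcal D$.*

(c) *$N_1^b$ is nondecreasing in $b$.*

Fix weights $(b_1,b_2)$. An outcome $x\ge0$ is *secure for player* 1 if $x_1=0$ or
$$x\text{ maximizes }\Phi_{b_1}\text{ on }\{z\in\mathcal D:z_1\le x_1\}. \tag{5}$$
It is *secure for player* 2 if $x_2=0$ or
$$x\text{ maximizes }\Phi_{1-b_2}\text{ on }\{z\in\mathcal D:z_2\le x_2\}. \tag{6}$$
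Let $S$ be the set of nonzero outcomes $x\geq0$ that are secure for both players.

THEOREM 1. *For every $\xi>0$ there is $\kappa>0$ with the following property. Fix any class and any patient sequence with weights $(b_1,b_2)$. For all large $n$, in every $\kappa$-equilibrium in satisficing strategies, and whatever the initial aspirations, the long run outcome is almost surely within $\xi$ of $S\cup\{0\}$. If the game is responsive, it is almost surely within $\xi$ of $S$.*

In a finite game, a small $\xi$ places the long run outcome in the stated set exactly. If the game is responsive and $S$ is empty, there is no such equilibrium.

THEOREM 2. *Suppose threats are pure, and let $x\in S$ be strictly positive. For every $\kappa>0$ there is a class with the following property. Along any patient sequence with weights $(b_1,b_2)$, for all large $n$, some $\kappa$-equilibrium in this class starts with aspirations $x$ and yields $x$ at every date. Each player's rule uses only her own current action, aspiration and payoff.*

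*The same holds with $\kappa=0$ if*

(i) *$x$ is the unique maximizer in* (5) *and* (6) *for some smaller weights $b_1'<b_1$ and $b_2'<b_2$, and*

(ii) *at every action pair that yields $x$, each player has a profitable deviation in the stage game.*

Two cases give $S$ a simple form. The first includes $\lambda_i=\delta_i$.

COROLLARY 1. *Let $b_1=b$ and $b_2=1-b$. If $\Phi_b$ has a strictly positive maximizer on $U$, then $S$ is the set of its maximizers on $U$. In particular, $S=\{N^b\}$ whenever $N^b$ is a strictly positive outcome. In a finite game, a unique and strictly positive maximizer satisfies condition* (i).

COROLLARY 2. *Let $\mathcal D$ be convex. A strictly positive outcome $x$ belongs to $S$ if and only if it is Pareto efficient and*
$$N_1^{1-b_2}\le x_1\le N_1^{b_1}.$$
*Condition* (i) *holds if these inequalities hold for some smaller weights. If $b_1+b_2<1$ and $N^{b_1}\ne N^{1-b_2}$, then $S$ is empty.*

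Proposition 1 gives no useful bound on the time that play takes to settle. In convex games, continuation payoffs are restricted before it does.

PROPOSITION 3. *Let $\mathcal D$ be convex and $\delta_1=\delta_2$. With the quantifiers of Theorem* 1, *the vector of expected continuation payoffs is almost surely within $\xi$ of $S$ at every date at which both aspirations are at least $\xi$ and the aspiration vector is within $\kappa$ of $\mathcal D$.*

If $\lambda_1=\lambda_2=\lambda$, the last requirement is met after a number of periods of order $1/(1-\lambda)$, by (1).

The rules in Theorem 2 are tailored to the game. In the Prisoner's Dilemma this is often unnecessary. Scale payoffs as follows, with $g_i,l_i>0$:

| | C | D |
|---|---|---|
| **C** | $(1,1)$ | $(-l_1,\,1+g_2)$ |
| **D** | $(1+g_1,\,-l_2)$ | $(0,0)$ |

Under the *linear rule*, player $i$ starts with action C and aspiration $1$. She switches action with probability $\mu_id$, for any fixed $\mu_i$ with $0<\mu_i<1/(1+g_i+l_i)$.

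THEOREM 3. *Fix any patient sequence. If $g_1<1+l_2$ and $g_2<1+l_1$, the linear rules form an exact Nash equilibrium for all large $n$. If either inequality is strictly reversed, some player's gain from deviating is bounded away from zero for large $n$.*

The weak forms of the two inequalities say that $y_1+y_2\le2$ on $U$, which is equivalent to $(1,1)=N^{1/2}$. In a symmetric game, the strict forms say that cooperation pays more than taking turns at exploitation.

## 4. INFORMAL DISCUSSION

(i) *Why a product appears.* Suppose player 2 can impose the payoffs $(0,0)$, and play has settled at $x$. If he imposes them for $t$ periods, his opponent's aspiration falls to $y_1=\lambda_1^tx_1$. Since she searches, he can then quickly lead her to an outcome $y$, where she stays. Put $\rho=b_1/(1-b_1)$. His payoff is approximately
$$\delta_2^ty_2\approx(y_1/x_1)^\rho y_2.$$
So he gains exactly when $y$ has a larger weighted Nash product than $x$. Waiting only lowers her aspiration, which explains the one-sided constraint in (5).

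(ii) *Why threats are chosen as Nash chose them.* In a general game, let $V(\alpha)$ be his value when her aspiration is $\alpha$, and write $V'(\alpha)=-\rho k$. A period with payoffs $u$ changes his prospects in proportion to
$$u_2-V(\alpha)-k(u_1-\alpha).$$
He wants this to be large, and a deterrent rule must keep it small. They are therefore playing the zero-sum game with payoff $ku_1-u_2$, and he is indifferent about waiting when $k\alpha-V(\alpha)=w(k)$. The level curves of $\Phi_{b_1}$ solve this differential equation.

(iii) *How satisficing deters.* A deviation that causes a shortfall $d$ brings a gain of order $d$. Despite inertia, it also provokes a revision with probability of order $d$. If revisions nearly always lead to a threat, the conflict that follows is long enough to cancel the gain. This is the sense in which an aspiration acts as a trigger.

(iv) *Why one point is selected.* Each player's incentives are described by a family of level curves, and the two families coincide when $b_1+b_2=1$. If $w\equiv0$ and the frontier is $x_1+x_2=1$, the secure divisions are $1-b_2\le x_1\le b_1$. Very slow aspirations permit almost any division. Fast ones permit none, because each player would rather wear the other down.

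## 5. RELATED LITERATURE

Most work on aspirations fixes a rule and studies its dynamics. Bendor, Mookherjee and Ray [5] treat fixed aspirations that are consistent with long run play. Cho and Matsui [8] study symmetric $2\times2$ games and obtain cooperation when the gain from defection is modest. Chasparis, Arapostathis and Shamma [7] extend [13] to a class of coordination games. Arieli and Babichenko [4] and Marden, Young and Pao [14] design payoff-based rules that reach efficient outcomes in generic games. These results do not require the rules to be best replies to one another. From [13] we borrow the updating rule, the inertia condition, the proof of Proposition 1, and the idea of Lemma 2. We do not use its main theorem.

Whether learning rules can be in equilibrium is asked in [6, 19], and optimal play against no-regret learners is studied in [10]. Win-stay, lose-shift behavior with a fixed aspiration is known to resist defection when temptation is small [17]. Theorem 3 must also deal with an opponent who manipulates the aspiration.

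The closest conclusions come from attempts to refine the folk theorem [11]. Abreu and Pearce [1, 2] select the variable-threat solution in repeated games with enforceable contracts, using reputational perturbations in [1]. Miller and Watson [15] add negotiation and transfers to every period. We leave the repeated game unchanged and restrict the equilibrium strategies, closer in method to Abreu and Rubinstein [3].

The idea that waiting for a conceding opponent leads to Nash's solution goes back at least to Cross [9]. Maximizing the ordinary Nash product on a nonconvex set appears in Kaneko [12]. Condition (4) is the weighted form of Nash's own construction. We have not seen the function (3) elsewhere.

## 6. EXTENSIONS AND CONCLUDING COMMENTS

(a) *Perfection.* Theorem 1 applies to all Nash equilibria in satisficing strategies, and hence to any perfect ones. The equilibria of Theorems 2 and 3 are not claimed to be perfect. They are best read as equilibria in the choice of a behavior rule.

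(b) *Initial conditions.* Theorem 1 allows arbitrary initial aspirations, whereas Theorem 2 starts at the outcome to be sustained. We do not claim that an equilibrium exists from every initial state, or that arbitrary satisficing rules reach $S$.

(c) *Mixed threats.* A satisfied player repeats her action, so she cannot keep randomizing. Without pure threats, Theorem 1 still bounds the sustainable outcomes, but we have not characterized them.

(d) *More players.* A deviator could then keep some opponents satisfied while wearing down the others. Coalitional constraints may therefore arise from individual deviations. This remains open.

## 7. PROOFS

*Proof of Proposition* 1. Shortfalls are bounded by some $\bar d$. After any history, the current pair is repeated forever with probability at least $\prod_{i}\prod_{t\ge0}p(\lambda_i^t\bar d)$. This is positive, since $p\ge\tilde p$ and $\sum_t[1-p(\lambda_i^t\bar d)]<\infty$. The conditional probability of eventual constancy is thus bounded away from zero, and Lévy's zero-one law gives the result. ∎

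*Proof of Proposition* 2. Drop the subscript $b$ and put $\rho=b/(1-b)$.

(a) $\Phi$ is an infimum of increasing affine functions, and $J$ is bounded. If a coordinate of $y$ is negative, $F(y,k)\to-\infty$ at one end of $(0,\infty)$. If $y\gg0$, then $F(y,k)\to\infty$ at both ends. The infimum is then attained at some $k$, and $\Phi(z)\le F(z,k)<\Phi(y)$. Exchanging the players replaces $w(k)$ by $-kw(1/k)$, and the substitution $k\mapsto1/k$ gives the last assertion.

(b) For $k>0$, consider the values of $ky_1-y_2-w(k)$ as $y$ ranges over the maximizers of $\rho ky_1+y_2$ on $\operatorname{conv}U$. They form a compact interval that depends upper hemicontinuously on $k$. By gains from cooperation, they are negative for small $k$ and positive for large $k$. So (4) has a solution $(N,k)$.

For a pair of mixed actions, write $e_i=Eu_i-N_i$. Then $\rho ke_1+e_2\le0$. Player 2's threat ensures $ke_1\le e_2$, hence $e_1\le0$, hence $se_1\le e_2$ for $s>k$. Player 1's threat ensures $ke_1\ge e_2$, hence $e_2\le0$, hence $se_1\ge(s/k)e_2\ge e_2$ for $s<k$. Therefore
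$$w(s)\ge sN_1-N_2\ \text{ for }s<k,\qquad w(s)\le sN_1-N_2\ \text{ for }s>k. \tag{7}$$
Also,
$$\partial_kF(y,k)=b(1-b)k^{-1-b}\,[ky_1-y_2-w(k)]. \tag{8}$$
So $k$ minimizes $F(N,\cdot)$, and for $y\in\operatorname{conv}\mathcal D$,
$$\Phi(y)\le F(y,k)\le F(N,k)=\Phi(N).$$
Equality requires $\rho ky_1+y_2=\rho kN_1+N_2$ and, by (8), $ky_1-y_2=w(k)$. These force $y=N$.

(c) Let $b'>b$, with associated $N'$, $k'$ and $\rho'$. Suppose $N_1'<N_1$. By (4),
$$\rho k(N_1-N_1')\ge N_2'-N_2\ge\rho'k'(N_1-N_1')>0,$$
so $k'<k$. Then (7) gives $w(k')\ge k'N_1-N_2>k'N_1'-N_2'=w(k')$, a contradiction. ∎

From now on player 1 satisfices and player 2 deviates. The other case is symmetric, by Proposition 2(a). Write
$$\alpha_t=\alpha_{1,t},\quad \varepsilon=1-\lambda_1,\quad\delta=\delta_2,\quad r=1-\delta,\quad b=b_1,\quad\rho=\frac b{1-b}.$$
By (2), $r/(\delta\varepsilon)\to\rho$. Terms $o(1)$ vanish along the patient sequence, uniformly over the histories considered and over strategies in the class. The letter $C$ denotes a bound on the relevant differences of payoffs and aspirations. Maximizers and threats are selected measurably. Let $m=\max_{a_1}\min_{a_2}u_1$, so that $m\le0$.

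Given a level $c\in\mathbb R$, define the lines
$$L_k(\alpha)=\frac{k^b(c+J(k))}{1-b}-\rho k\alpha,\qquad k\ge0.$$
They are continuous in $k$, with $L_0=0$. Rearranging $F((\alpha,v),k)\geq c$ gives
$$\Phi(\alpha,v)\ge c\iff v\ge L_k(\alpha)\text{ for all }k\ge0. \tag{9}$$
Differentiation gives $\partial_kL_k(\alpha)=(b/k)[L_k(\alpha)+w(k)-k\alpha]$. Hence
$$w(k)=k\alpha-L_k(\alpha)\quad\text{if }k=0\text{ or }\partial_kL_k(\alpha)=0. \tag{10}$$

The first lemma shows that a satisficer can be led quickly to an outcome that satisfies her.

LEMMA 1. *Let $y\in U$ and $h>0$. At any history with $m+2h\le\alpha\le y_1-2h$, player* 2 *can obtain at least $y_2-h-o(1)$.*

*Proof.* Let $y=u(a^\circ)$. Let $O$ be an open neighborhood of $a_1^\circ$ on which both coordinates of $u(\cdot,a_2^\circ)$ are within $h$ of $y$. By uniform continuity there is a finite set $B\subset A_2$ such that every action of player 1 pays at most $m+h/2$ against some member of $B$.

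Player 2 uses two-period rounds: a uniform draw from $B$, followed by $a_2^\circ$. If her action in the second period lies in $O$, he plays $a_2^\circ$ forever.

Fix a number $R$ of rounds. For large $n$, her aspiration stays in $[m+h,y_1-h]$ during these rounds. Each round therefore succeeds with conditional probability at least $q=f(h/2)\nu_1(O)/|B|$. After a success she is satisfied forever. His payoff is at least
$$y_2-h-C(1-q)^R-C(1-\delta^{2R}).$$
Let $n\to\infty$, and then $R\to\infty$. ∎

LEMMA 2. *Suppose $m=0$, and start from a positive aspiration in a fixed bounded set. For $h>0$, let $\sigma$ be the first date with $\alpha\le-2h$. Then $E\delta^\sigma=o(1)$, whatever player* 2 *does.*

*Proof.* Let $O$ be the nonempty open set of her actions that always pay more than $-h$. Fix $T$, and suppose $\sigma\le T/\varepsilon$. Let $t$ be the last date before $\sigma$ with $\alpha_t>-h$.

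She avoids $O$ at dates $t+1,\dots,\sigma-1$. Otherwise she would keep that action, and her aspiration would rise, until it exceeded $-h$.

Her shortfalls at those dates sum to at least $h/\varepsilon-C$. Those smaller than $h/(2T)$ sum to at most $h/(2\varepsilon)$. So at least $h/(2C\varepsilon)-1$ of them are as large as $h/(2T)$. Each such shortfall sends her into $O$ with conditional probability at least $q=f(h/(2T))\nu_1(O)$. Summing over the possible dates $t$,
$$\Pr(\sigma\le T/\varepsilon)\le(T/\varepsilon)(1-q)^{h/(2C\varepsilon)-2}\to0.$$
Finally, $\delta^{T/\varepsilon}\to e^{-\rho T}$, and $T$ is arbitrary. ∎

The next lemma gives the value of holding out.

LEMMA 3. *Let $x_1>0$. Suppose $z\in\mathcal D$, $z_1\le x_1$ and $\Phi(x_1,v)<\Phi(z)$. There is $h>0$, independent of the class, such that for large $n$ player* 2 *can obtain more than $v$ at every history with $|\alpha-x_1|\le h$.*

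*Proof.* Since $\Phi(z)>-\infty$, we have $z\ge0$. Choose a level $c$ strictly between $\Phi(x_1,v)$ and $\Phi(z)$.

We have $L_k(z_1)\to-\infty$ as $k\to\infty$. This is clear if $z_1>0$. If $z_1=0$, it follows from $c<\Phi(z)\le-J(\infty)$. By (9), we can therefore choose $\bar k$ so that $L_{\bar k}(z_1)<0$ and the function
$$V(\alpha)=\max_{0\le k\le\bar k}L_k(\alpha)$$
satisfies $V(x_1)>v$ and $V(z_1)\le z_2$. Its Lipschitz constant is at most $\rho\bar k$.

Take $h<x_1$ so small that
$$L_{\bar k}(z_1-3h)<0,\qquad(4\rho\bar k+1)h<V(x_1)-v,$$
and also $5h<z_1-m$ if $z_1>m$.

Let $\sigma$ be the first date with $\alpha\le z_1-2h$. At any earlier date, let $k$ attain $V(\alpha)$. Since $L_{\bar k}(\alpha)<0=L_0$, we have $k<\bar k$, so (10) applies. Player 2 uses his threat for this $k$. Whatever she does,
$$E[u_2-V(\alpha)-k(u_1-\alpha)]\ge0.$$
Her next aspiration $\alpha'$ satisfies
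$$V(\alpha')\ge L_k(\alpha')=V(\alpha)-\rho k\varepsilon(u_1-\alpha).$$
Since $\delta\rho\varepsilon=r+o(r)$, it follows that
$$E[ru_2+\delta V(\alpha')]\ge V(\alpha)-o(r).$$
Discounting and summing up to $\sigma$, we obtain
$$E\Big[r\sum_{t<\sigma}\delta^tu_2(a_t)+\delta^\sigma V(\alpha_\sigma)\Big]\ge V(x_1)-\rho\bar kh-o(1), \tag{11}$$
where the second term on the left is zero if $\sigma=\infty$.

For large $n$ we have $\alpha_\sigma\in[z_1-3h,z_1-2h]$, and so $V(\alpha_\sigma)\le z_2+3\rho\bar kh$. If $z_1>m$, apply Lemma 1 at date $\sigma$ to an outcome $y\ge z$. It gives him a continuation payoff of at least $z_2-h-o(1)$. Otherwise $z_1=m=0$, and Lemma 2 makes everything from date $\sigma$ onward negligible.

In both cases, (11) shows that he earns at least $V(x_1)-(4\rho\bar k+1)h-o(1)$. This exceeds $v$ for large $n$. ∎

LEMMA 4. *Suppose no action of player* 1 *pays her $0$ against every action of player* 2. *There are $v,h>0$, independent of the class, such that for large $n$ player* 2 *can obtain more than $v$ at every history with $|\alpha|\le h$.*

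*Proof.* Let $y=u(a^\circ)\gg0$. By compactness, there are $h_0\in(0,y_1/3)$ and a finite set $B\subset A_2$ such that each of her actions has $|u_1|\ge2h_0$ against some member of $B$. Let $O$ be an open neighborhood of $a_1^\circ$ on which $u_1(\cdot,a_2^\circ)>2h_0$. Take $h<h_0/2$.

Player 2 uses the rounds of Lemma 1. While $|\alpha|\le2h$, each round produces a period with $u_1\ge2h_0$ with probability at least $f(h_0)\nu_1(O)/|B|$. This happens either directly, or through a shortfall of at least $h_0$ followed by search. As in Lemma 1, such a period is reached at cost $o(1)$.

He then repeats his action until $\alpha\ge2h$. She is satisfied meanwhile, so this takes at most $4h/(\varepsilon h_0)+1$ periods and costs at most $4C\rho h/h_0+o(1)$. Lemma 1 now applies to $y$. For small $h$ and large $n$, his total payoff exceeds $v=y_2/2$. ∎

*Proof of Theorem* 1. Let $x$ be an outcome outside $S\cup\{0\}$, or outside $S$ in a responsive game. We claim that some player $j$ can obtain a fixed $v>x_j$ whenever aspirations are close to $x$ and $n$ is large. There are three cases.

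* If $x_j<0$, that player can guarantee $0$.
* If $x\ge0$ is not secure for, say, player 1, then $x_1>0$ and (5) fails at some $z$. By upper semicontinuity, $\Phi(x_1,v)<\Phi(z)$ for some $v>x_2$. Lemma 3 applies.
* If $x=0$ and the game is responsive, Lemma 4 applies.

Neither $v$ nor the required closeness depends on the class. Put $\kappa_x=(v-x_j)/3$. Let $O_x$ be an open ball around $x$, of radius at most $\kappa_x$, on which the claim holds.

Aspirations converge almost surely to the long run outcome. So do expected continuation payoffs, by Proposition 1 and the dominated convergence theorem for conditional expectations along a filtration. Suppose the long run outcome lies in $O_x$ with positive probability. Then at some fixed date, both vectors lie in $O_x$ with positive probability. At those histories player $j$ can gain more than $\kappa_x$.

The outcomes at distance at least $\xi$ from the set in the theorem form a compact set. Cover it by finitely many balls $O_x$, and let $\kappa$ be the least of the corresponding $\kappa_x$. ∎

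*Proof of Proposition* 3. Since $\delta_1=\delta_2$, continuation payoffs lie in $\operatorname{conv}U\subset\mathcal D$. Take $x\in\mathcal D$ with $x\gg0$, and $W\in\operatorname{conv}U$. Suppose that
$$\Phi(z)\le\Phi(x_1,W_2)\quad\text{for all }z\in\mathcal D\text{ with }z_1\le x_1, \tag{12}$$
and that the counterpart of (12) holds with the players exchanged. We show that $W\in S$.

Taking $z=x$ gives $W\ge x$. If $z\in\mathcal D$ and $z_1\ge x_1$, applying (12) to $(x_1,z_2)$ gives $z_2\le W_2$. This and its counterpart show that $W$ is efficient in $\mathcal D$, so $W\in U$. Moreover, every $z\in\mathcal D$ with $z_1\le W_1$ either satisfies $z\le W$ or is covered by (12). So (5) holds at $W$, and likewise (6).

Now consider the compact set of pairs $(x,W)$ with $x\in\mathcal D$, $x\ge(\xi,\xi)$, $W\in\operatorname{conv}U$ and $\operatorname{dist}(W,S)\ge\xi$. At each pair, (12) or its counterpart fails. Lemma 3 then gives a deviation with a fixed positive gain whenever aspirations and continuation payoffs are near that pair. A finite subcover supplies $\kappa$. ∎

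*Proof of Theorem* 2. We construct a rule for player 1 that holds player 2 to $x_2+\kappa$. The two cases are treated together.

* In the *approximate case*, put $b'=b$, $s_0=\kappa/2$ and $c=\Phi_b(x_1,x_2+s_0)$.
* In the *exact case*, put $b'=b_1'$, $s_0=0$ and $c=\Phi_{b'}(x)$.

In this proof $F$, $\Phi$, $J$ and $L_k$ are formed with $b'$ and $\rho'=b'/(1-b')$. For $\alpha>0$, let $V(\alpha)=\max_{k\ge0}L_k(\alpha)$. This function is finite, convex, nonnegative and nonincreasing, and its maximizers are locally bounded. By (9), $V(x_1)\le x_2+s_0$.

*Step* 1: *A ceiling on his payoffs.* A limit point of her pure threats as $k\to\infty$ is an action that always pays her at least $0$. Let $y$ be the outcome when he plays a best reply to it. Then $w(k)\ge-y_2$ for all $k$. By (8), $F((0,y_2),\cdot)$ is nonincreasing, so $\Phi(0,y_2)=-J(\infty)$.

The point $(0,y_2)$ is feasible in (5) and differs from $x$. In both cases, therefore, $c>-J(\infty)$, and $L_k(0)\to\infty$ as $k\to\infty$. So there is $\zeta_0\in(0,x_1)$ with $V(\zeta_0)>\max u_2$.

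Let a bar denote projection onto $[\zeta_0,x_1]$, and put $\hat V(\alpha)=V(\bar\alpha)+s_0$. This function is nonincreasing and Lipschitz, with constant $\Lambda$, say. We claim that
$$y_2\le V(\bar y_1)\quad\text{for all }y\in U, \tag{13}$$
and that in the exact case equality holds only at $y=x$.

The inequality is strict if $y_1\le\zeta_0$. Otherwise $z=(\bar y_1,y_2)$ is feasible in (5). If $y_2>V(\bar y_1)$, then (9) and Proposition 2(a) give $\Phi(z)>c\ge\Phi(x)$, which is impossible. In the exact case, equality gives $z=x$ by (i), and then $y=x$ by (6).

*Step* 2: *Threats.* For $\zeta\in[\zeta_0,x_1]$, let $k$ attain $V(\zeta)$. Then $k>0$, because $V(\zeta)\ge x_2>0$. Let $\tau(\zeta)$ be her pure threat for $k$. By (10), every payoff vector $u$ that can result from $\tau(\zeta)$ satisfies
$$u_2-V(\zeta)\le k(u_1-\zeta).$$
Consider
$$G=u_2-V(\zeta)+(\rho'/\rho)\,k(\zeta-u_1)^+.$$
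If $u_1<\zeta$, then $G\le-(1-\rho'/\rho)k(\zeta-u_1)\le0$. If $u_1\ge\zeta$, then $G\le0$ by (13).

In the exact case, $G=0$ would require $u=x$ and $V(\zeta)=x_2$. But $G\le0$ implies $u_2\le V(\zeta)$ for every reply to $\tau(\zeta)$, so this contradicts (ii). Hence $G<0$. The admissible tuples $(\zeta,k,\tau,a_2)$ form a compact set, so the inequality is uniform.

In both cases there is therefore $s>0$ with $G-s_0\le-3s$ throughout.

*Step* 3: *A threat remains effective nearby.* To an *anchor* $\hat\alpha$ associate the threat $\tau(\zeta)$, where $\zeta$ is the projection of $\hat\alpha-2h$. Suppose she plays it while $|\alpha-\hat\alpha|\le h$, and let $\alpha'$ be her next aspiration.

For large $n$, both $\bar\alpha$ and $\bar\alpha'$ are at least $\zeta$, and $\bar\alpha\le\zeta+3h$. To the right of $\zeta$, the slopes of $V$ lie in $[-\rho'k,0]$. Also $\bar\alpha-\bar\alpha'\le\varepsilon(\bar\alpha-u_1)^+$. Consequently
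$$\hat V(\alpha')-\hat V(\alpha)\le\rho'k\varepsilon(\bar\alpha-u_1)^+.$$
For a sufficiently small fixed $h$ and all large $n$, it follows that
$$ru_2+\delta\hat V(\alpha')-\hat V(\alpha)\le r\,[G-s_0+O(h)+o(1)]\le-rs. \tag{14}$$

For an arbitrary action pair with shortfall $d$, (13) and the Lipschitz bound give instead
$$ru_2+\delta\hat V(\alpha')-\hat V(\alpha)\le(r+\delta\varepsilon)\Lambda d. \tag{15}$$

*Step* 4: *The rule.* Choose $\mu>0$ so that $\mu d\le1/2$ for every possible shortfall. Put
$$K=3\Lambda(1+1/\rho)/\mu,\qquad\gamma=\min\{1/2,\ s/(2K)\}.$$
She starts with aspiration $x_1$ and her part of a fixed action pair yielding $x$. After a shortfall $d$, she revises with probability $\mu d$ and otherwise repeats her action. On revising, she draws from $\nu_1$ with probability $\gamma$. With probability $1-\gamma$ she takes the threat anchored at her updated aspiration. This rule is satisficing, in a class that does not depend on $n$.

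If her latest revision chose a threat with anchor $\hat\alpha$, put $\psi_t=(1-|\alpha_t-\hat\alpha|/h)^+$. Otherwise, or if she has not yet revised, put $\psi_t=0$. Define
$$H_t=\hat V(\alpha_t)-Kr\psi_t.$$
Condition on all revisions so far and on both actions at date $t$. If $\psi_t>0$, then $E\psi_{t+1}\ge\psi_t-\gamma-C\varepsilon/h$, and (14) gives
$$ru_2+\delta EH_{t+1}-H_t\le-rs+Kr(r+\gamma+C\varepsilon/h).$$
If $\psi_t=0$, then $E\psi_{t+1}\ge\mu d/2$, and (15) gives
$$ru_2+\delta EH_{t+1}-H_t\le rd\,[\Lambda(1+\delta\varepsilon/r)-\delta K\mu/2].$$
Both bounds are nonpositive for large $n$. Discounting and summing, every strategy of player 2 earns at most $H_0=\hat V(x_1)\le x_2+\kappa$.

Construct his rule symmetrically. When both rules are followed, $x$ is obtained forever and the state never changes. The bound therefore applies at every history on the path. ∎

*Proof of Corollary* 1. Let $x^*\gg0$ be a maximizer on $U$. Every maximizer on $U$ is nonzero and is a maximizer on $\mathcal D$, so it belongs to $S$.

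Conversely, let $x\in S$. We cannot have $x^*\gg x$: if, say, $x_1>0$, the point $(x_1,x_2^*)$ would violate (5). So $x_i\ge x_i^*>0$ for some $i$, and security for player $i$ gives $\Phi_b(x)\ge\Phi_b(x^*)$. The statement about $N^b$ follows from Proposition 2(b).

In a finite game with a unique maximizer, there are finitely many strict inequalities $\Phi_b(y)<\Phi_b(x^*)$, for $y\in U\setminus\{x^*\}$. Their left sides are upper semicontinuous in $b$. Their right side is continuous in $b$, since the infimum defining it can locally be restricted to a compact range of $k$. So they persist for nearby weights. With Proposition 2(a), this gives (i). ∎

*Proof of Corollary* 2. By Proposition 2, every $x\in S$ satisfies
$$x_1\le N_1^{b_1},\qquad x_2\le N_2^{1-b_2}, \tag{16}$$
and every strictly positive $x\in S$ is efficient. On the frontier, (16) is equivalent to the inequalities in the corollary.

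Conversely, let $x\gg0$ be efficient with $x_1\le N_1$, where $N=N^{b_1}$. We show that $x$ is the unique maximizer in (5). This is clear if $x=N$. Otherwise $x_1<N_1$. A feasible $z\ne x$ with $\Phi(z)\ge\Phi(x)$ must have $z_1<x_1$. The segment from $z$ to $N$ then contains a point $z'$ with $z_1'=x_1$, and $z'\le x$ by efficiency. Concavity gives $\Phi(z')>\Phi(x)$, a contradiction. The argument for (6) is symmetric. Applying both to smaller weights gives (i).

Finally, suppose $b_1<1-b_2$ and the two solutions differ. By Proposition 2(c), $N_2^{b_1}>N_2^{1-b_2}$. For $x\in S$, (16) shows that $(x_1,N_2^{b_1})$ lies in $\mathcal D$ and above $x$. Security forces $x_1=0$. Symmetrically $x_2=0$, which is excluded from $S$. ∎

*Proof of Theorem* 3. Write $g=g_2$, $l=l_1$ and $\mu=\mu_1$. Measure player 2's *gain* in a period by $u_2-1$.

Suppose both inequalities hold. Choose $g'\in(g,1+l)$, and put $\theta=g'/(1+l)<1$. Let $\bar\alpha$ now be the projection of $\alpha$ onto $[-l/2,1]$. Define
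$$K(\alpha)=\frac{g'}{\mu(\bar\alpha+l)},\qquad\chi(\alpha)=\frac{(\alpha-1)^+}{\varepsilon}.$$
Let $H=\chi(\alpha)$ when her action is C, and $H=\chi(\alpha)-K(\alpha)$ when it is D. Initially $H=0$. The function $K$ is bounded and Lipschitz, so $\delta K(\alpha')=K(\alpha)+o(1)$.

For $\alpha\ge-l/2$, we bound $\Delta=u_2-1+\delta EH'-H$ at each action pair, where $H'$ is the next value of $H$.

* At (C, C), $\chi$ does not rise, so $\Delta\le0$.
* At (C, D), she switches with probability $\mu(\alpha+l)$, so $\Delta\le g-g'+o(1)$.
* At (D, C), she stays and $\chi$ rises by at most $g_1$, so $\Delta\le g_1-(1+l_2)+o(1)$.
* At (D, D), $\chi$ falls by at least $(\alpha-1)^+$, and $\mu\alpha^+K(\alpha)\le\theta\max\{\alpha,1\}$. So $\Delta\le-(1-\theta)+o(1)$.

For large $n$, then, $\Delta\le0$ always, and $\Delta\le-s$ at (C, D) for a fixed $s>0$.

Let $\sigma$ be the first date with $\alpha<-l/2$. Let $Z$ be the expected discounted number of plays of (C, D) before $\sigma$. From date $\sigma$ onward he gains at most $g$ per period. His total discounted gain is therefore at most
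$$-sZ+(g/r+\max K)\,E\delta^\sigma. \tag{17}$$

If $\sigma<\infty$, the last earlier date with $\alpha>0$ is a play of (C, D). From then through date $\sigma-1$ she must keep playing C, since D would satisfy her and stop the decline. Her aspiration falls by at most $\varepsilon l$ per period while it is nonpositive. So she must pass up at least $1/(2\varepsilon)-2$ opportunities to switch, each of probability at least $\mu l/2$. Summing over the possible starting dates,
$$E\delta^\sigma\le Z\,(1-\mu l/2)^{1/(2\varepsilon)-2}.$$
Since $r/\varepsilon\to\rho>0$, (17) is nonpositive for large $n$. The argument for player 1 is symmetric.

Now suppose $g>1+l$. Choose a constant $K$ with $1<\mu K<g/(1+l)$. Put $H=0$ when her action is C, and $H=-K$ when it is D.

Let player 2 defect for $\lfloor h/\varepsilon\rfloor$ periods, during which $1-(1+l)h\le\alpha\le1$. At (C, D) we have $\Delta\ge g-\mu K(1+l)$. At (D, D) we have $\Delta\ge\delta\mu K\alpha-1$. For small $h$ and large $n$, both exceed some $s>0$. His gain over these periods, discounted and multiplied by $r$, is at least $s(1-e^{-\rho h})-o(1)$.

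Her aspiration is then in a fixed compact subinterval of $(0,1)$. By Lemma 1, he can restore (C, C) at an arbitrarily small cost when $n$ is large. His gain is therefore bounded away from zero. ∎
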